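\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{claim}[proposition]{Claim}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\opnorm}[1]{\lVert#1\rVert_{\mathrm{op}}}
\title{Multiscale Two-way Guidance: Minimax Learning of\\ Summary Statistics for Generative Bayes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
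In Bayesian simulation-based inference, a summary statistic can be trained together with the posterior sampler.
The two-way guidance theorem of Zhai, Pachman, Shipley and Kim bounds the resulting posterior error and the insufficiency of the summary under a calibration hypothesis.
For samplers that are affine in the summary, it gives at best $\sqrt{P/N}+N^{-1/(p+2)}$ in squared 2-Wasserstein distance, with $N$ simulations, $P$ encoder parameters and $p$-dimensional source noise.
We prove a two-way guidance theorem with no calibration hypothesis, for a likelihood objective evaluated at several noise levels.
Under affinity and for subpolynomial summary dimension, it raises the exponent $1/(p+2)$ to $\gamma=\min\{1/2,\,2/k,\,(4+p-k)/(4p-2k)\}$, where $k=\min(p,d)$ and $d$ is the parameter dimension.
When the summary dimension grows faster than $\log N$, we prove that $\gamma$ is the minimax exponent over bounded sources for all $p$ and $d$, both for the posterior error and for the insufficiency.
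These bounds determine the critical exponent of the simulation budget for concentrating posteriors.
\end{abstract}

\section{Introduction}

Bayesian simulation-based inference (SBI) estimates a posterior $\pi(\theta\mid X)$ from $N$ simulated parameter--observation pairs.
When $X$ contains many observations, it is usually compressed to a summary $f(X)\in\R^q$, which may be trained along with the sampler \citep{radev2020,kim2025}.
Posterior uncertainty typically has order $n^{-1/2}$ for observation size $n$, so the learning error must be smaller still.
We ask how many simulations this requires when the summary is unknown.

The closest work is that of \citet{zhai2026}.
They show that an accurate sampler forces its summary to be nearly sufficient, while a structured summary makes the sampler easier to learn, and they call this mechanism two-way guidance.
Their Theorem~2 assumes that a concave calibration function $\Gamma$ converts excess loss into squared 2-Wasserstein error, and controls the excess loss by a uniform deviation.
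Their main example is an affine sampler $a(U)+B(U)f(X)$, with $U\in\R^p$, Lipschitz coefficient functions and a $P$-parameter encoder.
Up to logarithms and powers of $q$, their Corollary~3 bounds the posterior error and the summary insufficiency by the order of
\begin{equation}
\Gamma\big(\sqrt{P/N}+N^{-1/(p+2)}\big).
\label{eq:old}
\end{equation}
A linear $\Gamma$ is the most favorable case, and no lower bound is given.

Other guarantees cover parts of this problem.
\citet{frazier2024} study simulation budgets for a fixed summary.
\citet{li2026} prove an oracle inequality for joint learning and obtain budgets polynomial in $n$ under maximum mean discrepancy.
\citet{aljarrah2025} obtain rates as fast as $\log N/N$ for conditional Brenier maps, over convex classes of strongly convex potentials with small entropy.
Minimax rates for conditional distributions are known under smoothness in a given covariate \citep{tang2025,park2026}, but they deteriorate with its dimension.
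For example, for Lipschitz dependence on $q$ covariates and densities bounded above and below in dimension $d>2$, the squared 2-Wasserstein rate of \citet{park2026} is $N^{-2/(d+q)}$.

Our starting point is that an affine sampler is a mixture of linear regressions on the summary.
With Gaussian noise of a fixed level and known covariates, such mixtures can be learned in Hellinger distance at a nearly parametric rate \citep{jiang2021}.
The coarse features of the posterior are therefore cheap to learn.
Its fine features are expensive, but errors in them move mass only a short distance.
A single uniform deviation charges the cost of the finest features at every scale, and this is the loss in \eqref{eq:old}.

We separate the scales by fitting one summary and one sampler to several noisy copies of the simulated parameters.
Adding noise to make the likelihood of a generator tractable was analyzed by \citet{chae2023}.
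Noise ladders are standard in score-based modeling \citep{song2019}, where \citet{oko2023} use an analysis at each level to obtain $W_1$ rates.
For $W_2$, we need a comparison inequality that uses no density lower bound.
We also need covers that account for the learned summary and the source dimension.

The paper makes three contributions.
\begin{itemize}
\item We prove a two-way guidance theorem for general classes of summaries and samplers, with no calibration hypothesis and no critic (Theorem~\ref{thm:main}).
Its regularity condition is automatic on a bounded parameter space.
\item Under affinity, we improve the exponent in \eqref{eq:old} for every $p$ and $d$ (Corollary~\ref{cor:affine}).
For $p=d=4$, it rises from $1/6$ to $1/2$.
For a uniform source, the encoder term also improves from $\sqrt{P/N}$ to $P/N$.
\item We prove lower bounds that match the bound for general sources up to subpolynomial factors (Theorem~\ref{thm:lower}).
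They show that choosing between two summaries can be as hard as learning the posterior, and they identify the critical simulation budget (Corollary~\ref{cor:budget}).
\end{itemize}

\section{Multiscale Summary Learning}
\label{sec:method}

Let $(\theta_i,X_i)$, $1\le i\le N$, be independent draws from the prior and simulator, with $\theta_i\in\R^d$ and $N\ge2$.
A candidate consists of a summary $f\in\mathcal F$ and a sampler $G\in\mathcal G_f$, from classes chosen before training.
It generates the law $\pi_{f,G}(\cdot\mid x)$ of $G(U,f(x))$, where $U\sim F_U$ is source noise.
As in \citet{zhai2026}, we take all kernels, fitted maps and infima to be measurable, and assess a fitted pair $(\widehat f,\widehat G)$ with law $\widehat\pi$ through
\[
R_p=\E_N\E_XW_2^2\{\widehat\pi(\cdot\mid X),\pi(\cdot\mid X)\},
\qquad
R_f=\E_N\E_XW_2^2\{\pi(\cdot\mid X),\pi(\cdot\mid\widehat f(X))\}.
\]
The expectation $\E_N$ is over training, and $\E_X$ is over a fresh observation with $\widehat f$ held fixed.
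Lemma~1 of that paper states that, under finite second moments,
\begin{equation}
R_f\le2R_p
\label{eq:reverse}
\end{equation}
whenever the fitted sampler uses $X$ only through $\widehat f(X)$.

Write $\varphi_r$ for the density of $\mathcal N(0,r^2I_d)$ and $\mu^r=\mu*\varphi_r$ for the smoothed density of a law $\mu$.
In particular, $\pi^r_{f,G}(y\mid x)=\E_U\varphi_r\{y-G(U,f(x))\}$.
Choose $\rho\in(0,1]$, noise levels $r_j=2^{-j}\rho$ and weights $w_j>0$ for $0\le j\le J$.
With independent $Z_i\sim\mathcal N(0,I_d)$, we train $f$ and $G$ together on
\begin{equation}
\mathcal L_N(f,G)=-\sum_{j=0}^J\frac{w_j}{N}\sum_{i=1}^N
\log\pi^{r_j}_{f,G}(\theta_i+r_jZ_i\mid X_i).
\label{eq:objective}
\end{equation}
Evaluating \eqref{eq:objective} requires integrals over the source but no further simulations.
The sampler need not be invertible or have a density.
Posterior draws are $\widehat G(U,\widehat f(X))$, with no noise added.

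Let $\mathcal L=\E\mathcal L_N$, and let $\mathcal L_0$ be the same expectation with the true posterior in place of $\pi_{f,G}$.
Both are finite under finite second moments.
The approximation and optimization gaps, which scale with the weights, are
\[
\Delta_{\mathcal F}=\inf_{f,G}\mathcal L(f,G)-\mathcal L_0,
\qquad
\xi_N=\mathcal L_N(\widehat f,\widehat G)-\inf_{f,G}\mathcal L_N(f,G).
\]
The excess $\mathcal L(f,G)-\mathcal L_0$ equals $\sum_jw_j\E_X\KL\{\pi^{r_j}(\cdot\mid X)\,\|\,\pi^{r_j}_{f,G}(\cdot\mid X)\}$.
Joint convexity of $\KL$, applied along an optimal coupling, gives $\KL(\mu^r\|\nu^r)\le W_2^2(\mu,\nu)/(2r^2)$.
Hence $\Delta_{\mathcal F}=0$ whenever
\begin{equation}
\inf_{f,G}\E_XW_2^2\{\pi_{f,G}(\cdot\mid X),\pi(\cdot\mid X)\}=0.
\label{eq:represent}
\end{equation}
A zero approximation gap for any calibrated objective, as assumed for \eqref{eq:old}, implies \eqref{eq:represent}.

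\section{Posterior Accuracy and Sufficiency without Calibration}
\label{sec:upper}

We first relate smoothed densities to posterior error.
For $K_0\ge1$, consider laws $\mu$ such that
\begin{equation}
\int\norm y^2\,d\mu\le K_0,
\qquad
\Var_\mu(\psi)\le K_0\Big(\int\norm{\nabla\psi}^2\,d\mu+\rho^4\Big)
\label{eq:variance}
\end{equation}
for every $\psi:\R^d\to\R$ with 1-Lipschitz gradient.
A Poincar\'e inequality gives the variance bound for every $\rho$.
Alternatively, if the support has diameter $D$, then for independent $Y,Y'\sim\mu$,
\[
\Var_\mu(\psi)=\tfrac12\E\{\psi(Y)-\psi(Y')\}^2
\le D^2\E\norm{\nabla\psi(Y)}^2+D^4/4.
\]
Thus a law on the unit ball satisfies \eqref{eq:variance} with $K_0=4$ as soon as $D\le2\rho$.
At $\rho=1$, this covers every law on the unit ball.

Write $H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$ for the squared Hellinger distance.

\begin{lemma}[Posterior error across noise levels]
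\label{lem:transport}
Let $\mu$ and $\nu$ satisfy \eqref{eq:variance}, and put $h_j=H(\mu^{r_j},\nu^{r_j})$.
For a constant $C$ depending only on $d$ and $K_0$,
\[
W_2^2(\mu,\nu)\le C\Big(h_0^2+\sum_{j=0}^Jr_j^2h_j+r_J^2\Big).
\]
\end{lemma}

The sum resembles the dyadic transport bound of \citet{fournier2015}.
The difference is that all scales above $\rho$ contribute only the \emph{squared} distance $h_0^2$.

We measure complexity separately at each noise level.
Let $M_r(\delta)$ be the smallest size of a family $\mathcal C$ of positive conditional densities with the following property: every candidate admits a probability vector $\lambda$ on $\mathcal C$ such that
\begin{equation}
\log\pi^r_{f,G}(y\mid x)\le\delta+\sum_{g\in\mathcal C}\lambda_g\log g(y\mid x)
\quad\text{for all }x,y.
\label{eq:cover}
\end{equation}
A uniform cover of the log densities is a special case, with $\lambda$ a point mass.
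Define
\[
e_N(r)=\inf_{\delta>0}\Big\{\delta+\frac{\log M_r(\delta)}N\Big\}.
\]

\begin{theorem}[Multiscale two-way guidance]
\label{thm:main}
Suppose that all candidate laws, and the true posterior at almost every observation, satisfy \eqref{eq:variance}.
If $w_0\ge1$, every fitted pair in the classes satisfies
\begin{equation}
\tfrac12R_f\le R_p\le C\Big[\Delta_{\mathcal F}+\E_N\xi_N
+\sum_{j=0}^J\Big\{w_je_N(r_j)+\frac{r_j^4}{w_j}\Big\}+r_J^2\Big],
\label{eq:main}
\end{equation}
where $C$ depends only on $d$ and $K_0$.
In particular, for positive numbers $e_j\ge e_N(r_j)$ and weights $w_j=r_j^2e_j^{-1/2}+\mathbf 1\{j=0\}$,
\begin{equation}
\tfrac12R_f\le R_p\le2C\Big[\Delta_{\mathcal F}+\E_N\xi_N
+e_0+\sum_{j=0}^Jr_j^2\sqrt{e_j}+r_J^2\Big].
\label{eq:tuned}
\end{equation}
\end{theorem}

The theorem places no restriction on how the sampler uses the summary.
It therefore includes flow-based samplers trained on \eqref{eq:objective}; for their flow-matching objective, \citet{zhai2026} leave calibration as an assumption.
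The factor $r_j^2$ discounts the complexity of the fine scales.
The proofs are in Appendix~\ref{app:upper}.

We turn to affine samplers.
Let $F_U$ be any law on $[0,1]^p$, and let $p,q,P\ge1$.
The encoders $f_\zeta$ take values in $[-1,1]^q$, are indexed by a subset of $[-1,1]^P$, and satisfy
\begin{equation}
\norm{f_\zeta(x)-f_{\zeta'}(x)}_\infty\le L\norm{\zeta-\zeta'}_\infty
\quad\text{for all }x,
\label{eq:encoder}
\end{equation}
with $L\ge1$.
Write $\bar s=(1,s^\top)^\top$ and $\opnorm A=\max_{\norm v_\infty\le1}\norm{Av}$.
For some $\sigma\in(0,1]$, the samplers satisfy
\begin{equation}
G(u,s)=A(u)\bar s,\qquad
\opnorm{A(u)}\le1,\qquad
\opnorm{A(u)-A(u')}\le\sigma\norm{u-u'}_\infty
\label{eq:affine}
\end{equation}
on $[0,1]^p$.
Up to rescaling, $\sigma=1$ is the affine generator class of \citet{zhai2026}.
Each generated law has support of diameter at most $\sigma$, so a small $\sigma$ describes a concentrated posterior.
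The upper bounds apply to any subclass, including quantile maps whose coefficient potentials have Lipschitz gradients.

Put $k=\min(p,d)$ and
\begin{equation}
\gamma=\min\Big\{\frac12,\ \frac2k,\ \frac{4+p-k}{4p-2k}\Big\}
=\begin{cases}
1/2,&p\le4,\\
2/p,&4<p\le d,\\
2/d,&p>d\ge8,\\
(4+p-d)/(4p-2d),&p>\max(d,4),\ d<8.
\end{cases}
\label{eq:gamma}
\end{equation}
The encoder sensitivity and the summary dimension enter through
\[
\ell=\log(2LN/\sigma),\qquad
\Lambda=\min_{m\in\{1,2,\ldots\}}\ q\binom{m+d}{d}\binom{m+q}{q}N^{p/m}.
\]
For fixed $q$, the choice $m=\lceil\log N\rceil$ gives $\Lambda=O\{(\log N)^{d+q}\}$.
For each fixed $m$, we have $\Lambda=O(q^{m+1}N^{p/m})$.
Hence $\Lambda=N^{o(1)}$ whenever $q=N^{o(1)}$.

\begin{corollary}[The multiscale cost under affinity]
\label{cor:affine}
Assume \eqref{eq:represent}, \eqref{eq:encoder} and \eqref{eq:affine}.
There are noise levels and weights, depending only on $(N,P,L,\sigma,p,d,q)$, for which
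\begin{equation}
\tfrac12R_f\le R_p\le C\,\E_N\xi_N
+C\ell^2\Lambda\bigg[\frac PN+\sigma^2\sqrt{\frac PN}+\sigma^2N^{-\gamma}\bigg],
\label{eq:rate}
\end{equation}
where $C$ depends only on $p$ and $d$.

Suppose further that $F_U$ has a density and satisfies a Poincar\'e inequality, as the uniform law does.
For other choices of levels and weights, the bracket can then be replaced by $P/N+\sigma^2N^{-\gamma}$ or, if $p\le4$, by $P/N+N^{-4/(p+4)}$.
Here $C$ also depends on the Poincar\'e constant.
\end{corollary}

Since $\gamma\ge\min(1/2,2/p)>1/(p+2)$, the exponent improves on \eqref{eq:old} in every dimension, even for linear $\Gamma$.
Also, $\gamma\ge\min(1/4,2/d)$ however large the source dimension is.
In the first three cases of \eqref{eq:gamma}, $N^{-\gamma}$ is, up to logarithms, the rate for estimating one $k$-dimensional distribution from $N$ exact draws \citep{fournier2015,singh2018}.
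In these cases, learning the coefficient functions for all observations at once has the same exponent as learning a single posterior.

\section{Lower Bounds and Simulation Budgets}
\label{sec:lower}

The bounds \eqref{eq:old} and \eqref{eq:rate} use no property of the source beyond its bounded domain.
We therefore define
\[
\mathcal R_p=\sup_{F_U,\,\mathcal F,\,F_X}\ \inf_{\widehat\pi}\ \sup_{f,G}R_p,
\qquad
\mathcal R_f=\sup_{F_U,\,\mathcal F,\,F_X}\ \inf_{\widehat f\in\mathcal F}\ \sup_{f,G}R_f.
\]
The outer supremum is over sources on $[0,1]^p$, encoder classes satisfying \eqref{eq:encoder}, and laws $F_X$ of the observation.
All three are known to the learner.
The inner supremum is over true posteriors $\pi_{f,G}$ with $f\in\mathcal F$ and $G$ as in \eqref{eq:affine}.
The infima allow any randomized procedure based on the $N$ simulated pairs, and $\widehat\pi$ need not use a summary.
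The restriction $\widehat f\in\mathcal F$ excludes the trivially sufficient choice $\widehat f(X)=X$.

\begin{theorem}[Limits of posterior and summary learning]
\label{thm:lower}
Fix $p$ and $d$, and let $1\le P\le N$.
There is $c=c(p,d)>0$ such that the following hold, even if the learner is told the prior.
\begin{enumerate}
\item[(a)] For every $q$, $\ \min(\mathcal R_p,\mathcal R_f)\ge c\,(P/N+\sigma^2\sqrt{P/N})$.
\item[(b)] For every $q$, $\ \mathcal R_p\ge c\,(P/N+\sigma^2N^{-2/k})$, even with $F_U$ fixed to be uniform on $[0,1]^p$.
\item[(c)] If $N\to\infty$ and $q/\log N\to\infty$, then $\min(\mathcal R_p,\mathcal R_f)\ge\sigma^2N^{-\gamma-o(1)}$, even with $\mathcal F$ restricted to contain two summaries.
\end{enumerate}
Consequently, if $q/\log N\to\infty$, $q=N^{o(1)}$ and $L/\sigma=N^{O(1)}$, then both $\mathcal R_p$ and $\mathcal R_f$ equal
\[
\frac PN+\sigma^2\sqrt{\frac PN}+\sigma^2N^{-\gamma}
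\]
up to a factor $N^{o(1)}$.
\end{theorem}

Part (c) shows that \eqref{eq:reverse} loses nothing in the minimax exponent.
For fixed $q$, parts (a) and (b) determine $\mathcal R_p$ up to logarithms in the first three cases of \eqref{eq:gamma}.
Part (b) also matches the uniform-source bound of Corollary~\ref{cor:affine} when $4\le p\le d$ or $p>d\ge8$.

To recover a posterior of width $n^{-1/2}$, both risks must be $o(1/n)$.
Let $P=\lceil n^b\rceil$ and $\sigma=n^{-\kappa}$, with $b\ge0$ and $0\le\kappa\le1/2$.
Suppose $L=n^{O(1)}$ and $q=n^{o(1)}$, and define
\[
\nu^*=\max\Big\{b+1,\ \ b+2-4\kappa,\ \ \frac{1-2\kappa}\gamma\Big\}.
\]

\begin{corollary}[The critical simulation budget]
\label{cor:budget}
Let $N=\lceil n^\nu\rceil$ with $\nu>0$.
If $\nu>\nu^*$ and $\E_N\xi_N=o(1/n)$, then in the setting of \eqref{eq:rate}, $nR_p\to0$ and $nR_f\to0$.
If $\nu<\nu^*$ and $q/\log n\to\infty$, then $n\mathcal R_p\to\infty$ and $n\mathcal R_f\to\infty$.
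\end{corollary}

In its most favorable case, the sufficient budget of \citet{zhai2026} requires $\nu>\max(b+2,p+2)$.
With no concentration assumption on the class, that is, $\kappa=0$, the critical exponent is $\max(b+2,1/\gamma)$.
If the coefficient functions vary on the posterior scale, so that $\kappa=1/2$, it is $b+1$ for all $p$ and $d$.

\section{Discussion}

We have determined the minimax exponents of joint summary and posterior learning under affinity.
The upper bounds concern the objective \eqref{eq:objective}.
We do not show that quantile, adversarial or flow-matching training attains them, and, as in earlier work, the accuracy of optimization enters through $\xi_N$.
The factor $\Lambda$ is subpolynomial but can be large at practical summary dimensions.

Two refinements remain open.
The lower bounds $\sigma^2\sqrt{P/N}$ and (c) use discrete sources that depend on $N$, and we do not know the exact exponent for the uniform source when $\gamma<2/k$.
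For fixed $q$, we have also not determined the rate of $\mathcal R_f$ when $p>4$, or the rate of $\mathcal R_p$ in the last case of \eqref{eq:gamma}.

\appendix
\section{General Theory for Multiscale Guidance}
\label{app:upper}

This appendix proves the results of Section~\ref{sec:upper}.
Constants $C$ may change between lines.
We use the standard inequalities $\norm{g-g'}_1\le2H(g,g')$ and $H^2\le\KL$.

\subsection{Proof of Lemma~\ref{lem:transport}}

Write $W=W_2(\mu,\nu)$.
We first construct a smooth function that separates $\mu$ from $\nu$.

\begin{claim}[A smooth witness]
\label{claim:witness}
There is a function $\psi$ with 1-Lipschitz gradient such that
\[
\int\psi\,d(\mu-\nu)\ge\frac{W^2}4,\qquad
\int\norm{\nabla\psi}^2d\mu\le W^2,\qquad
\int\norm{\nabla\psi}^2d\nu\le W^2.
\]
\end{claim}

The first inequality alone is the comparison of $W_2$ with the Zolotarev distance, due to Rio on the line and to \citet{bolbotowski2025} in $\R^d$.
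We also need the gradient bounds, and obtain all three from Minty's parametrization of the optimal coupling.

\begin{proof}
Let $(Y,Y')$ be an optimal coupling.
There is a proper lower semicontinuous convex function $\phi$ with $Y'\in\partial\phi(Y)$ almost surely \citep[Theorem~2.12]{villani2003}.
Let $\Phi(z)=\min_y\{\phi(y)+\norm{z-y}^2/2\}$, with minimizer $\prox(z)$.
By \citet{moreau1965}, $\nabla\Phi(z)=z-\prox(z)$, the map $z\mapsto2\prox(z)-z$ is 1-Lipschitz, and $\prox(y+y')=y$ whenever $y'\in\partial\phi(y)$.

Set $\psi(z)=\norm z^2/2-\Phi(2z)/2$.
Its gradient $\prox(2z)-z$ is 1-Lipschitz.
With $M=(Y+Y')/2$ and $V=(Y-Y')/2$, we have $\nabla\psi(M)=V$.
Therefore
\[
\psi(Y)-\psi(Y')=\int_{-1}^1V^\top\nabla\psi(M+tV)\,dt
\ge\int_{-1}^1(1-|t|)\norm V^2dt=\norm V^2.
\]
Moreover, $\norm{\nabla\psi(Y)}$ and $\norm{\nabla\psi(Y')}$ are at most $2\norm V$.
Take expectations and use $\E\norm V^2=W^2/4$.
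\end{proof}

If $h_0>1/2$, the lemma follows from $W^2\le4K_0\le16K_0h_0^2$.
Assume $h_0\le1/2$, and put $I_j=\int\psi\,(\mu^{r_j}-\nu^{r_j})$.
Taylor's formula gives $|\psi*\varphi_r-\psi|\le dr^2/2$ everywhere, so $W^2/4\le I_J+dr_J^2$.
Since $\varphi_{r_{j-1}}=\varphi_{r_j}*\varphi_{\sqrt3r_j}$,
\[
|I_j-I_{j-1}|=\Big|\int(\psi-\psi*\varphi_{\sqrt3r_j})(\mu^{r_j}-\nu^{r_j})\Big|\le3dr_j^2h_j.
\]
Summing over $j$ yields
\begin{equation}
W^2/4\le|I_0|+3d\sum_{j=1}^Jr_j^2h_j+dr_J^2.
\label{eq:telescope}
\end{equation}

Let $v_\mu$ and $v_\nu$ be the variances of $\psi$ under $\mu^\rho$ and $\nu^\rho$.
For $Y\sim\mu$ and an independent standard Gaussian $Z$,
\[
|\psi(Y+\rho Z)-\psi(Y)|\le\rho|Z^\top\nabla\psi(Y)|+\rho^2\norm Z^2/2.
\]
By \eqref{eq:variance}, Claim~\ref{claim:witness} and $\rho\le1$, it follows that
\[
\sqrt{v_\mu}\le\sqrt{K_0(W^2+\rho^4)}+\rho W+C\rho^2\le C(W+\rho^2).
\]
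The same bound holds for $v_\nu$.
Let $c$ be the average of the means of $\psi$ under $\mu^\rho$ and $\nu^\rho$.
Cauchy--Schwarz gives
\[
I_0^2\le2h_0^2\int(\psi-c)^2(\mu^\rho+\nu^\rho)=2h_0^2\,(v_\mu+v_\nu+I_0^2/2).
\]
Because $h_0\le1/2$, the last term can be moved to the left side.
Hence
\[
|I_0|\le Ch_0(W+\rho^2)\le W^2/8+Ch_0^2+C\rho^2h_0.
\]
Substitution in \eqref{eq:telescope} proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

At each level we use the exponential likelihood-ratio argument of \citet{barron1991}.
Its combination with randomly chosen representatives follows an idea of \citet{barron2008}.
We may assume that the right side of \eqref{eq:main} is finite.
For a conditional density $g$, write
\[
S_j(g)=\frac1N\sum_{i=1}^N\log\frac{g(\theta_i+r_jZ_i\mid X_i)}{\pi^{r_j}(\theta_i+r_jZ_i\mid X_i)},
\qquad
D_j(g)=\E_XH^2\{g(\cdot\mid X),\pi^{r_j}(\cdot\mid X)\}.
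\]
Given $X_i$, the variable $\theta_i+r_jZ_i$ has density $\pi^{r_j}(\cdot\mid X_i)$.
For fixed $g$, independence therefore gives
\[
\E_N\exp\{NS_j(g)/2\}=\{1-D_j(g)/2\}^N\le\exp\{-ND_j(g)/2\}.
\]
Fix $\delta_j>0$ with $M_{r_j}(\delta_j)<\infty$ and a family $\mathcal C_j$ of that size satisfying \eqref{eq:cover}.
Let $T_j=\max_{g\in\mathcal C_j}\{S_j(g)+D_j(g)\}$.
Then $\E_Ne^{NT_j/2}\le M_{r_j}(\delta_j)$, and Jensen's inequality gives $\E_NT_j\le2\log M_{r_j}(\delta_j)/N$.

Fix the training sample, and let $\lambda$ be the vector in \eqref{eq:cover} for the fitted pair at level $r_j$.
Evaluating \eqref{eq:cover} at the training points gives
\[
S_j(\widehat\pi^{r_j})\le\delta_j+\sum_g\lambda_gS_j(g).
\]
Integrating it against $\widehat\pi^{r_j}(\cdot\mid x)$ gives $\sum_g\lambda_g\KL\{\widehat\pi^{r_j}(\cdot\mid x)\,\|\,g(\cdot\mid x)\}\le\delta_j$ for each $x$.
By $H^2\le\KL$ and the triangle inequality,
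\[
\tfrac12D_j(\widehat\pi^{r_j})\le\delta_j+\sum_g\lambda_gD_j(g).
\]
Adding these bounds yields $\tfrac12D_j(\widehat\pi^{r_j})\le-S_j(\widehat\pi^{r_j})+2\delta_j+T_j$.

For any fixed candidate $(f,G)$, the definition of $\xi_N$ implies
\[
-\sum_jw_jS_j(\widehat\pi^{r_j})\le\xi_N-\sum_jw_jS_j(\pi^{r_j}_{f,G}).
\]
The right side has expectation $\E_N\xi_N+\mathcal L(f,G)-\mathcal L_0$.
Taking infima over $(f,G)$ and the $\delta_j$, we obtain
\begin{equation}
\sum_jw_j\E_ND_j(\widehat\pi^{r_j})\le2\Delta_{\mathcal F}+2\E_N\xi_N+4\sum_jw_je_N(r_j).
\label{eq:hellinger}
\end{equation}
Now apply Lemma~\ref{lem:transport} at each observation, with $h_0^2\le w_0h_0^2$ and $r_j^2h_j\le w_jh_j^2+r_j^4/w_j$.
Averaging and using \eqref{eq:hellinger} and \eqref{eq:reverse} proves \eqref{eq:main}.
The stated weights give \eqref{eq:tuned}.\qed

\subsection{Learning complexity under affinity}

Assume \eqref{eq:encoder} and \eqref{eq:affine}.
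For $t'>t>0$ and all $y,a,a'\in\R^d$, we have
\begin{equation}
\varphi_t(y-a)\le\Big(\frac{t'}t\Big)^d
\exp\Big\{\frac{\norm{a-a'}^2}{2(t'^2-t^2)}\Big\}\varphi_{t'}(y-a'),
\label{eq:gauss}
\end{equation}
because $\norm{y-a'}^2/t'^2\le\norm{y-a}^2/t^2+\norm{a-a'}^2/(t'^2-t^2)$.

For $0<r\le1$, $t\ge r$ and $K\ge1$, let $\mathcal M_K(r,t)$ consist of the conditional densities
\[
\sum_{i=1}^K\alpha_i\varphi_{t_i}\{y-A_i\bar f_\zeta(x)\},
\]
where $\alpha$ is a probability vector, $t_i\in\{r,t\}$, $\opnorm{A_i}\le1$ and $f_\zeta\in\mathcal F$.

\begin{claim}[Rounding a finite mixture]
\label{claim:round}
There is a family $\mathcal C$ of positive conditional densities with $\log|\mathcal C|\le C(P+qK)\log(2LN/r)$ such that each member of $\mathcal M_K(r,t)$ is bounded everywhere by $e^{(d+2)/N}g$ for some $g\in\mathcal C$.
\end{claim}

All components share one encoder, so $P$ is counted only once.

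\begin{proof}
Round each $A_i$ to an $r/(2N)$-net of the unit ball of $\opnorm\cdot$, with at most $(1+4N/r)^{d(q+1)}$ elements.
Round $\zeta$ to an $r/(2LN)$-net of admissible parameters, with at most $(1+4LN/r)^P$ elements.
Each center then moves by at most $r/N$, uniformly in $x$.
Multiply each bandwidth by $1+1/N$.
By \eqref{eq:gauss}, each original Gaussian is at most $e^{(d+1)/N}$ times its replacement.

Next round each $\alpha_i$ up to a multiple of $1/(KN)$.
The rounded weights sum to at most $1+1/N$, so normalizing them costs a factor of at most $e^{1/N}$.
There are at most $\binom{K(N+2)}K\le\{e(N+2)\}^K$ rounded weight vectors and $2^K$ bandwidth choices.
Multiplying the counts proves the claim.
\end{proof}

For $z\ge1$, put $\beta(z)=\min\{z^p/N,\ (z^d/N)^{1/2}\}$.

\begin{proposition}[Complexity at one noise level]
\label{prop:cover}
For $0<r\le\sigma$,
\[
e_N(r)\le C\log(2LN/r)\Big\{\frac PN+\Lambda\beta(\sigma/r)\Big\}.
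\]
\end{proposition}

The first branch of $\beta$ comes from matching moments on small cubes of the source.
This adapts a technique for Gaussian mixtures \citep{ghosal2001,saha2020}.
The second comes from sampling mixture components, in the spirit of Maurey's method and \citet{li2000}, combined with Laplace's add-one correction.

\begin{proof}
Fix a candidate and put $z=\sigma/r$.

\emph{Matching moments.}
Let $m$ attain the minimum in $\Lambda$, and put $h=N^{-1/m}/2$.
Partition $[0,1]^p$ into at most $(4N^{1/m}z)^p$ cubes of side at most $hr/\sigma$.
In each cube $I$ of positive source mass, fix a point $u_I$.
Then $\norm{\{A(u)-A(u_I)\}\bar s}\le hr$ for all $u$ in the closure of $I$ and all $s\in[-1,1]^q$.

A monomial of degree less than $m$ in the coordinates of $A(u)\bar s$ is a polynomial of degree less than $m$ in $s$.
The coefficients of all these polynomials are at most $D_m=\binom{m+d}d\binom{m+q}q$ continuous functions of $u$.
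By Carath\'eodory's theorem, some law on the closure of $I$ with at most $D_m+1$ atoms gives these functions the same means as $F_U(\cdot\mid I)$.
The two resulting laws of $A(u)\bar s$ have the same moments of order less than $m$, simultaneously for all $s$.

For $\norm a\le hr$, the function $\tau\mapsto\varphi_r(y-\tau a)$ extends to an entire function.
On $|\tau|=1/h$, its modulus is
\[
(2\pi r^2)^{-d/2}\exp\Big\{\frac{-\norm{y-(\operatorname{Re}\tau)a}^2+(\operatorname{Im}\tau)^2\norm a^2}{2r^2}\Big\}
\le2^{d/2}e^{1/2}\varphi_{\sqrt2r}(y),
\]
where we used $\norm{y-v}^2\ge\norm y^2/2-\norm v^2$.
By Cauchy's estimate, $\varphi_r(y-a)$ differs from its Taylor polynomial of degree $m-1$ in $a$ by at most
\[
C\varphi_{\sqrt2r}(y)\sum_{j\ge m}h^j\le C\varphi_{\sqrt2r}(y)/N.
\]
Apply this expansion around $A(u_I)\bar f(x)$ in each cube, where the polynomial terms have equal means under the two laws.
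Let $F'_U$ be the mixture of the atomic laws with weights $F_U(I)$.
Then
\[
\pi^r_{f,G}(y\mid x)\le\int\varphi_r\{y-A(u)\bar f(x)\}F'_U(du)
+\frac CN\sum_IF_U(I)\varphi_{\sqrt2r}\{y-A(u_I)\bar f(x)\}.
\]
The right side is $1+C/N$ times a member of $\mathcal M_K(r,\sqrt2r)$, for a fixed $K$ with $qK\le C\Lambda z^p$.
Claim~\ref{claim:round} gives \eqref{eq:cover} with $\delta=C/N$.
This proves the bound with $z^p/N$ in place of $\beta(z)$.

\emph{Sampling components.}
Put $t=(r^2+\sigma^2)^{1/2}$, $V=e^{1/2}(1+z^2)^{d/2}$ and $K=\lceil\sqrt{VN}\rceil$.
Draw $U_1,\ldots,U_K$ independently from $F_U$, and define
\[
g_0=V\varphi_t\{y-A(0)\bar f(x)\},\qquad
g_i=\varphi_r\{y-A(U_i)\bar f(x)\},\qquad
\widetilde g=\frac{g_0+\sum_{i=1}^Kg_i}{V+K}.
\]
Then $\widetilde g\in\mathcal M_{K+1}(r,t)$, and \eqref{eq:gauss} gives $g_i\le g_0$ everywhere.

Fix $(x,y)$ and let $\varpi=\pi^r_{f,G}(y\mid x)/g_0$.
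Given the $U_i$, draw independent Bernoulli variables $B_i$ with means $g_i/g_0$.
Unconditionally, their sum is binomial with parameters $K$ and $\varpi$.
Conditional Jensen's inequality yields
\[
\E\frac{g_0}{g_0+\sum_{i\ge1}g_i}\le\E\frac1{1+\sum_iB_i}
=\frac{1-(1-\varpi)^{K+1}}{(K+1)\varpi}\le\frac1{(K+1)\varpi}.
\]
A second use of Jensen's inequality gives
\[
\E\log\widetilde g(y\mid x)\ge\log\pi^r_{f,G}(y\mid x)-\log\frac{V+K}{K+1}
\ge\log\pi^r_{f,G}(y\mid x)-\frac VK.
\]
Round $\widetilde g$ as in Claim~\ref{claim:round}, and let $\lambda$ be the law of the rounded density.
This law does not depend on $(x,y)$, so \eqref{eq:cover} holds with $\delta=V/K+(d+2)/N$.
Since $1\le V\le Cz^d$ and $q\le\Lambda$, the bound follows with $(z^d/N)^{1/2}$ in place of $\beta(z)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:affine}}

Every candidate law lies in the unit ball and has support of diameter at most $\sigma$.
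It therefore satisfies \eqref{eq:variance} with $\rho=\sigma$.
For a Poincar\'e source, it satisfies \eqref{eq:variance} for every $\rho$, because $\norm{\nabla_u\psi(G(u,s))}\le\norm{(\nabla\psi)(G(u,s))}$ almost everywhere.
By \eqref{eq:represent}, a sequence of candidates converges in $W_2$ to the true posterior at almost every observation.
The integrands in \eqref{eq:variance} are continuous on the closed unit ball, so the true posterior inherits the condition.
Also, $\Delta_{\mathcal F}=0$.

Put $\epsilon=\sigma N^{-1/k}$ and take $\rho\in[\epsilon,\sigma]$ for which \eqref{eq:variance} holds.
Let $J$ be the largest index with $r_J\ge\epsilon$.
Then $r_J<2\epsilon$, $J+1\le2\ell$ and $\log(2LN/r_j)\le2\ell$.
By Proposition~\ref{prop:cover}, we may use $e_j=C\ell\{P/N+\Lambda\beta(\sigma/r_j)\}$ in \eqref{eq:tuned}.
This gives
\begin{equation}
R_p\le C\,\E_N\xi_N+C\ell^2\Lambda\Big[\frac PN+\beta(\sigma/\rho)+\rho^2\sqrt{\frac PN}
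+\max_{\epsilon\le r\le\rho}r^2\sqrt{\beta(\sigma/r)}+\epsilon^2\Big].
\label{eq:prebound}
\end{equation}

We claim that
\begin{equation}
r^2\sqrt{\beta(\sigma/r)}\le\sigma^2N^{-\gamma}\qquad(\epsilon\le r\le\sigma).
\label{eq:scales}
\end{equation}
With $z=\sigma/r$, we must bound $z^{-2}\sqrt{\beta(z)}$ on $[1,N^{1/k}]$.
If $p\le d$, it is at most $z^{p/2-2}N^{-1/2}$, whose endpoint values are $N^{-1/2}$ and $N^{-2/p}$.
If $p>d$, it is a power function on each side of $z=N^{1/(2p-d)}$.
Its values at $1$, at this point and at $N^{1/d}$ are $N^{-1/2}$, $N^{-(4+p-d)/(4p-2d)}$ and $N^{-2/d}$.
This proves \eqref{eq:scales}.
Since $\epsilon^2\le\sigma^2N^{-\gamma}$ and $\beta(1)=1/N$, the choice $\rho=\sigma$ in \eqref{eq:prebound} proves \eqref{eq:rate}.

For a Poincar\'e source, take $\rho=\min\{\sigma,(\sigma^2N^{-\gamma})^{1/4}\}$, which is at least $\epsilon$.
Then
\[
\rho^2\sqrt{P/N}\le\rho^4+P/N\le\sigma^2N^{-\gamma}+P/N.
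\]
If $\rho=\sigma$, then $\beta(\sigma/\rho)=1/N$.
Otherwise, squaring \eqref{eq:scales} at $r=\rho$ gives $\beta(\sigma/\rho)\le\sigma^2N^{-\gamma}$.
This proves the first replacement.

For the second, let $p\le4$ and $\rho=\sigma N^{-1/(p+4)}\ge\epsilon$.
Each of $\beta(\sigma/\rho)$, $\rho^4$ and $\epsilon^2$ is at most $N^{-4/(p+4)}$.
So is the maximum in \eqref{eq:prebound}, because $r^2\{(\sigma/r)^p/N\}^{1/2}$ is nondecreasing in $r$.\qed

\section{Lower-Bound Constructions and Simulation Budgets}
\label{app:lower}

We use Assouad's method and Le Cam's method for two mixtures \citep{tsybakov2009}.
Each construction specifies $F_X$ and the posterior, and hence a prior and a simulator.
Within each construction, the prior is the same under all hypotheses.
The observation takes finitely many values, so it can be embedded in any observation dimension.
Unused coordinates of the summary and parameter are zero, and $\mathbf e$ denotes the first coordinate vector.
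We repeatedly use the fact that a test between two equally likely laws at total variation distance at most $1/2$ errs with probability at least $1/4$.

\subsection{The cost of the encoder: proof of Theorem~\ref{thm:lower}(a)}
\label{app:encoder}

Let $X=(I,s_1,s_2)$, where $s_1,s_2$ are independent fair signs, independent of $I$.
Let $\Pr(I=i)=\alpha$ for $1\le i\le P$, and put the remaining mass at $I=0$.
For $\zeta\in\{-1,1\}^P$, set $f_\zeta(X)=s_1$ if $I=0$ or $\zeta_I=1$, and $f_\zeta(X)=s_2$ otherwise.
These encoders satisfy \eqref{eq:encoder} with $L=1$.
Fix a sampler that generates $\mu_\pm$ at summary values $\pm1$, and put $D=W_2(\mu_+,\mu_-)$.
The prior is $(\mu_++\mu_-)/2$ for every $\zeta$.

\begin{claim}[Many binary choices]
\label{claim:assouad}
If $P\alpha\le1$ and $N\alpha H^2(\mu_+,\mu_-)\le1/2$, then every procedure has $R_p$ and $R_f$ at least $P\alpha D^2/64$, on average over uniform $\zeta$.
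\end{claim}

\begin{proof}
Flipping $\zeta_i$ changes the posterior only on $\{I=i,\ s_1\ne s_2\}$.
The two training laws therefore have squared Hellinger distance at most $N\alpha H^2(\mu_+,\mu_-)/2\le1/4$.
Every estimate of $\zeta_i$ consequently errs with probability at least $1/4$.

Suppose $\widehat f=f_{\widehat\zeta}$ and $\widehat\zeta_i\ne\zeta_i$.
On $\{I=i\}$, the summary posterior and the true posterior are functions of independent signs.
Every law $\mu$ satisfies $W_2^2(\mu,\mu_+)+W_2^2(\mu,\mu_-)\ge D^2/2$, so this event contributes at least $\alpha D^2/4$ to the loss.

For an arbitrary $\widehat\pi$, estimate $\zeta_i$ by which of $\mu_\pm$ is closer to $\widehat\pi(\cdot\mid(i,1,-1))$.
An error costs at least $D^2/4$ at an observation of mass $\alpha/4$.
Summing over $i$ proves both bounds.
\end{proof}

First take $G(u,s)=s\mathbf e$ and $\alpha=1/(4N)$, with any source.
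Then $H^2(\mu_+,\mu_-)=2$ and $D=2$, which gives the lower bound $P/(64N)$.
This is the effect of rare covariate values that yields the $1/N$ term in \citet{park2026}.

Next take $\alpha=1/P$ and $\tau=\frac12\sqrt{P/N}$.
Let the first source coordinate equal $0,\frac12,1$ with probabilities $(1-\tau)/2,\ \tau,\ (1-\tau)/2$, and set
\[
G(u,s)=\frac\sigma4\big\{(2u_1-1)+(1-|2u_1-1|)s\big\}\mathbf e.
\]
This sampler satisfies \eqref{eq:affine}.
The law $\mu_\pm$ has mass $(1\pm\tau)/2$ at $\sigma\mathbf e/4$ and the rest at $-\sigma\mathbf e/4$.
Thus $H^2(\mu_+,\mu_-)=2(1-\sqrt{1-\tau^2})\le2\tau^2$ and $D^2=\tau\sigma^2/4$.
Claim~\ref{claim:assouad} gives the lower bound $\sigma^2\sqrt{P/N}/512$.\qed

\subsection{A uniform source: proof of Theorem~\ref{thm:lower}(b)}

The term $P/N$ was obtained above for every source.
For the other term, let $X=f(X)$ be a fair sign and let $U$ be uniform.
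Partition $[0,1]^k$ into $m^k$ equal cubes $I$, where $m=\lceil(2N)^{1/k}\rceil$, and give them independent fair signs $\omega_I$.
With $c_0=\sigma/(2\sqrt k)$ and $v=(u_1,\ldots,u_k)\in I$, set
\[
G_\omega(u,s)=c_0\big\{v+\tfrac12\omega_Is\operatorname{dist}_\infty(v,\partial I)\,\mathbf e\big\}.
\]
This sampler satisfies \eqref{eq:affine} and maps the interior of $I$ into the interior of $c_0I$.
Write $\pi_\omega$ for its posterior.
The prior does not depend on $\omega$, since $\omega_IX$ is a fair sign.

On the unit cube, the maps $v\mapsto v\pm\frac12\operatorname{dist}_\infty(v,\partial[0,1]^k)\mathbf e$ send the uniform law to two laws on the open cube with different means.
Some 1-Lipschitz function that vanishes outside the open cube therefore has integrals under these laws differing by a constant $2c_k>0$.
Rescaling gives 1-Lipschitz functions $\chi_I$ of the first $k$ coordinates that vanish outside the interior of $c_0I$.
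The integral $\int\chi_I\,d\pi_\omega(\cdot\mid s)$ changes by $2c_kc_0m^{-k-1}$ when $\omega_I$ is flipped.
Every sum $\sum_I\pm\chi_I$ is 1-Lipschitz, so
\[
W_1\{\widehat\pi(\cdot\mid s),\pi_\omega(\cdot\mid s)\}
\ge\sum_I\Big|\int\chi_I\,d\{\widehat\pi(\cdot\mid s)-\pi_\omega(\cdot\mid s)\}\Big|.
\]
With probability at least $1-N/m^k\ge1/2$, none of the source draws behind the training pairs falls in $I$.
On that event, $\widehat\pi$ does not depend on $\omega_I$.
Each summand thus has expectation at least $c_kc_0m^{-k-1}/2$.
By $W_2\ge W_1$ and Jensen's inequality, the average of $R_p$ over $\omega$ is at least $\{c_kc_0/(2m)\}^2\ge c\sigma^2N^{-2/k}$.\qed

\subsection{Choosing between two summaries: proof of Theorem~\ref{thm:lower}(c)}

We construct affine samplers whose laws depend on the summary only through hidden parities.
Fix $p'\in\{k,p\}$, and put
\[
m=\lceil N^{1/(2p'-k)}\rceil,\qquad M=m^{p'-k},\qquad R=8m^kM.
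\]
Then $m^kM^2\ge N$ and $MR\le8\cdot4^pN$.
Let $t\ge1$ be the smallest integer with $\binom qt\ge MR$, and put $T=2^{t-1}$.
For any fixed $\delta>0$, the integer $t'=\lceil\delta\log N\rceil$ eventually satisfies $\binom q{t'}\ge(q/t')^{t'}\ge N^2\ge MR$, because $q/\log N\to\infty$.
Hence $t$ exists for large $N$, and $t=o(\log N)$.

\subsubsection{The samplers}

Let $v\in\{0,\ldots,m-1\}^k$ and $v'\in\{0,\ldots,m-1\}^{p'-k}$.
Assign to the $M$ values of $v'$ pairwise disjoint collections, each consisting of $R$ subsets of $\{1,\ldots,q\}$ of size $t$.
A configuration $S$ selects, for each $(v,v')$, one set $S_{v,v'}$ from the collection assigned to $v'$.
Write $S_{v,v'}(i)$ for its $i$th element.

List the $T$ vectors in $\{-1,1\}^t$ with coordinate product one as $\varepsilon^0,\ldots,\varepsilon^{T-1}$.
Let $F_U$ be uniform on the product grid with nodes
\[
u=\frac{(v,v',0)}m+\frac{j\,\mathbf e}{mT}\in[0,1]^p,\qquad 0\le j<T.
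\]
At these nodes define
\[
G_S(u,s)=\frac\sigma{2pTm}\Big(v+\frac y{4t}\,\mathbf e\Big),
\qquad y=\sum_{i=1}^t\varepsilon^j_i\,s_{S_{v,v'}(i)}.
\]
This is affine in $s$, with coefficient matrix of norm at most one.
At adjacent nodes, the matrices differ by at most $3\sigma/(4pTm)$, while the nodes are at least $1/(mT)$ apart.
Interpolate multilinearly on the box spanned by the grid, and compose with the coordinatewise projection onto that box.
Each partial derivative has norm at most $\sigma/p$, so the extension satisfies \eqref{eq:affine}.

Let $s\in\{-1,1\}^q$, and write $\chi_E(s)=\prod_{i\in E}s_i$.
Distinct pairs $(v,y)$ give parameter values at distance at least $\eta=\sigma/(4ptTm)$, so we identify the parameter with $(v,y)$.
Let $\pi_0$ be the law under which $v$ is uniform and $y$ is an independent sum of $t$ fair signs.
Given $(v,v')$, the $t$ summands of $y$ are uniform on the sign vectors with product $\chi_{S_{v,v'}}(s)$.
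A sign vector with sum $y$ has product $(-1)^{(t-y)/2}$.
The generated law $\pi_S(\cdot\mid s)$ therefore has density
\begin{equation}
\frac{d\pi_S(\cdot\mid s)}{d\pi_0}(v,y)=1+(-1)^{(t-y)/2}g_v(s),
\qquad g_v(s)=\frac1M\sum_{v'}\chi_{S_{v,v'}}(s).
\label{eq:parity}
\end{equation}

Let $X=(s^{(1)},s^{(2)})$ be uniform on $\{-1,1\}^{2q}$, and let $\mathcal F=\{f_1,f_2\}$ with $f_i(X)=s^{(i)}$.
Indexing these encoders by $\zeta=\pm1$ gives \eqref{eq:encoder}.
Under hypothesis $i\in\{1,2\}$, the posterior is $\pi_S(\cdot\mid s^{(i)})$, with the sets $S_{v,v'}$ drawn independently and uniformly from their collections.
Each $g_v$ has mean zero, so the prior is $\pi_0$ for every $i$ and $S$.

\subsubsection{Indistinguishability and separation}

\begin{claim}[The sufficient summary is hidden]
\label{claim:hidden}
After averaging over $S$, the training laws under the two hypotheses are at total variation distance at most $1/2$.
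\end{claim}

The proof is the second-moment calculation used in minimax testing \citep{ingster2003}.

\begin{proof}
Compare each mixture with $(F_X\otimes\pi_0)^{\otimes N}$.
For independent configurations $S$ and $S'$, let $V$ count the pairs $(v,v')$ with $S_{v,v'}=S'_{v,v'}$.
Then $V$ is binomial with parameters $m^kM$ and $1/R$.
Distinct parities are orthonormal and the collections are disjoint.
By \eqref{eq:parity}, the likelihood ratios of one training pair under $S$ and $S'$ thus have inner product $1+V/(m^kM^2)$.
The chi-square divergence of each mixture from the reference law is therefore
\[
\E\Big(1+\frac V{m^kM^2}\Big)^N-1\le\E e^V-1\le e^{(e-1)/8}-1<\frac14.
\]
Total variation is at most half the square root of this divergence.
Each mixture is thus within $1/4$ of the reference law, and the triangle inequality completes the proof.
\end{proof}

Put $D^2=\frac12\eta^23^{-t}M^{-1/2}$, and let $\E_s$ average over uniform $s\in\{-1,1\}^q$.

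\begin{claim}[The cost of the wrong summary]
\label{claim:separation}
For every configuration $S$, $\ \E_sW_2^2\{\pi_S(\cdot\mid s),\pi_0\}\ge D^2$.
\end{claim}

\begin{proof}
Orthonormality gives $\E_sg_v^2=1/M$.
Bonami's lemma states that a polynomial $g$ of degree at most $t$ in independent fair signs satisfies $\E g^4\le9^t(\E g^2)^2$ \citep[Section~9.1]{odonnell2014}.
By H\"older's inequality,
\[
\E_s|g_v|\ge(\E_sg_v^2)^{3/2}(\E_sg_v^4)^{-1/2}\ge3^{-t}M^{-1/2}.
\]
Equation~\eqref{eq:parity} gives $\TV\{\pi_S(\cdot\mid s),\pi_0\}=\frac12m^{-k}\sum_v|g_v(s)|$.
Finally, $W_2^2\ge\eta^2\TV$ for laws on a common $\eta$-separated set.
\end{proof}

By Claim~\ref{claim:hidden}, any procedure selects the wrong summary with probability at least $1/4$.
That summary is independent of $\theta$, so its posterior is $\pi_0$.
Claim~\ref{claim:separation} then gives $\mathcal R_f\ge D^2/4$.

For the posterior risk, use the metric $(\E_XW_2^2)^{1/2}$ on conditional laws.
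For all $S$ and $S'$, averaging over $s^{(2)}$ and using convexity of $W_2^2$ gives
\[
\E_XW_2^2\{\pi_S(\cdot\mid s^{(1)}),\pi_{S'}(\cdot\mid s^{(2)})\}
\ge\E_sW_2^2\{\pi_S(\cdot\mid s),\pi_0\}\ge D^2.
\]
Given $\widehat\pi$, select the hypothesis whose family contains the nearest posterior.
When this test errs, $\widehat\pi$ is at distance at least $D/2$ from the truth.
Hence $\mathcal R_p\ge D^2/16$.

Since $t=o(\log N)$,
\[
D^2\ge c\sigma^2t^{-2}12^{-t}m^{-2-(p'-k)/2}\ge\sigma^2N^{-(4+p'-k)/(4p'-2k)-o(1)}.
\]
The choices $p'=k$ and $p'=p$ give the second and third entries of the minimum in \eqref{eq:gamma}.
The first follows from Appendix~\ref{app:encoder} with $P=1$, which also uses two summaries.
This proves part (c).

For the last assertion of Theorem~\ref{thm:lower}, note that $\mathcal L_N$ is continuous in $(\zeta,A)$ under the uniform norm and that the class is separable.
Choosing the first suitable member of a countable dense subset gives a measurable fitted pair with $\xi_N\le1/N$.
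Corollary~\ref{cor:affine} then matches parts (a) and (c), because $\ell^2\Lambda=N^{o(1)}$.\qed

\subsection{Proof of Corollary~\ref{cor:budget}}

Here $\ell^2\Lambda=n^{o(1)}$.
After multiplication by $n$, the three terms in the bracket of \eqref{eq:rate} have orders
\[
n^{1+b-\nu},\qquad n^{1-2\kappa+(b-\nu)/2},\qquad n^{1-2\kappa-\gamma\nu}.
\]
All three exponents are negative if $\nu>\nu^*$, which proves sufficiency.
If $b<\nu<\nu^*$, at least one is positive, and Theorem~\ref{thm:lower} gives divergence.
Smaller values of $\nu$ follow because the minimax risks are nonincreasing in $N$.\qed

\end{document}
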